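\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\one}{\mathbf{1}}

\title{Can One Run Reveal What Membership Inference Cannot?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy audits usually work by membership inference: they guess which of two records an algorithm received. Keinan, Shenfeld and Ligett show that guessing in one run can fall far short of classic multi-run auditing, which is tight if the guesser may be inefficient. We show that for efficient auditors, guessing itself is a limitation. For every $\eps>0$ and every $E(n)=n^{o(1)}$, we construct an algorithm on which no polynomial-size guesser certifies a privacy level above $\eps$ in polynomially many runs, while a valid audit applies a polynomial-size test to one run and certifies $E(n)$. The proof uses no assumptions. It follows that indistinguishability-based computational differential privacy does not imply its simulation-based counterpart, even with any given subpolynomial loss. This question goes back to Mironov, Pandey, Reingold and Vadhan (2009). Our algorithm can be made efficient under an exponential Diffie--Hellman assumption. If auditors must also prepare their datasets efficiently, the ordinary decisional Diffie--Hellman assumption gives an arbitrary polynomial gap.
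\end{abstract}

\section{Introduction}

A privacy audit runs an algorithm and reports a statistically valid lower bound on its differential privacy (DP) level. Most audits rest on membership inference. The auditor puts one of two candidate records in the dataset, guesses from the output which one it was, and converts its success rate into a bound.

Classic auditing \cite{JUO} makes one guess per run. One-run auditing (ORA) \cite{SNJ} makes many guesses from a single run. Keinan, Shenfeld and Ligett \cite{KSL} ask how much is lost by running only once, and identify three gaps between ORA and the true privacy level. Their benchmark is classic auditing, which is asymptotically tight for every algorithm. These results concern guessers that can evaluate the privacy loss, and the authors point out that the cost of evaluating it may open a further gap.

Some computational gap is unavoidable. An algorithm that outputs a perfectly binding commitment to its input is not private, yet no efficient test can tell it from a private algorithm. The real question is \emph{whether membership inference finds every violation that an efficient audit can find}. One might expect that it does. DP is defined by pairs of neighboring datasets, so a visible violation should be visible on some pair.

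This is an old question in a new form. Mironov, Pandey, Reingold and Vadhan \cite{MPRV} proposed two computational versions of DP. An algorithm is IND-CDP if it satisfies the DP inequality for all efficient tests. It is SIM-CDP if it is indistinguishable from a truly private algorithm. The first property defeats efficient membership inference, and the second defeats every efficient valid audit. SIM-CDP implies IND-CDP. For the converse, the dense model theorem \cite{RTTV,MPRV} supplies a private simulator for each neighboring pair separately. The question is whether one simulator can serve all datasets at once \cite[Open Problem 10.8]{Vadhan}.

We show, without assumptions, that it cannot, and that a single run is enough to see the failure.

\subsection{Our Contributions}

In Section~\ref{sec:setting}, we show that efficient guessing audits never see past the IND-CDP level of an algorithm. This covers classic auditing, ORA, and adaptive ORA with a committed number of guesses.

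In Section~\ref{sec:gap}, we state our main result (Theorem~\ref{thm:main}). For every constant $\eps>0$ and every $E(n)=n^{o(1)}$, there is an $\eps$-IND-CDP algorithm on which an efficient one-run audit certifies the level $E(n)$. The audit is valid for all algorithms, including inefficient ones. Hence no dense model theorem holds for whole algorithms with a fixed subpolynomial loss (Corollary~\ref{cor:sim}). A polynomial loss, on the other hand, always suffices. Section~\ref{sec:construction} gives the construction, which uses only lines in a finite plane, polynomial interpolation and a random table.

That table has superpolynomial size. In Section~\ref{sec:poly}, we remove it under an exponential version of the decisional Diffie--Hellman (DDH) assumption (Theorem~\ref{thm:exp}). We then consider auditors that must also prepare their datasets in polynomial time. Against them, ordinary DDH gives a gap of $\eps$ versus $n^C$ for any constant $C$, and both the algorithm and the one-run audit run in polynomial time (Theorem~\ref{thm:ddh}).

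All proofs are in the appendices.

\subsection{Related Work}

Recent work on one-run auditing sharpens the statistical analysis of membership scores \cite{MMC,Xiang,Agrawal} or designs canaries that interfere less \cite{Dagreou}. We ask what can be certified without inferring the membership of any record.

Computational DP originates in \cite{BNO,MPRV}. Groce, Katz and Yerukhimovich \cite{GKY} show that it does not help a trusted curator on several natural classes of tasks. Bun, Chen and Vadhan \cite{BCV} give a task on which it saves time, although an inefficient DP algorithm also solves their task.

The closest earlier work is by Ghazi, Ilango, Kamath, Kumar and Manurangsi \cite{GIKKM}. They construct a task that is solvable with $\eps$-IND-CDP but not with $(O(1),n^{-27})$-DP, and this separates IND-CDP from SIM-CDP. They assume a form of differing-inputs obfuscation, collision-resistant keyless hash functions with very short outputs, and non-interactive witness-indistinguishable proofs. We borrow their idea of releasing a small ball around the data whose boundary an attacker with bounded advice cannot probe. Our separation of the two definitions needs no assumptions and holds for every subpolynomial level. Their result is stronger in another respect: their test is a single efficient function of the dataset and the output, while ours contains advice prepared together with the dataset.

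We also use several standard tools: the fingerprinting argument of Boneh and Shaw \cite{BS}, applied to DP as in \cite{BUV}; the halving algorithm \cite{Littlestone}; the encoding of a keyed list as a polynomial \cite{KMPRT}; and an argument in the spirit of presampling \cite{Unruh}. Section~\ref{sec:uniform} uses dual-mode oblivious transfer \cite{BM,PVW}.

\section{Preliminaries}

We consider sequences of algorithms indexed by the dataset size $n$, which also serves as the security parameter. Records and outputs have polynomial length. Datasets are ordered, and we write $D\simeq D'$ if they differ in at most one record. A function is negligible, written $\negl(n)$, if it is $n^{-\omega(1)}$.

\begin{definition}[Differential Privacy \cite{DMNS}]
An algorithm $M$ is $(\eps,\delta)$-DP if for all $D\simeq D'$ and every Boolean test $C$,
\begin{equation}\label{eq:dp}
\Pr[C(M(D))=1]\le e^{\eps}\Pr[C(M(D'))=1]+\delta .
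\end{equation}
\end{definition}

\begin{definition}[Computational Differential Privacy \cite{MPRV}]
$M$ is $\eps$-IND-CDP if for every polynomial $s$ there is a negligible $\delta$ such that \eqref{eq:dp} holds for all $D\simeq D'$ and all circuits $C$ of size $s(n)$.

$M$ is $(\eps,\delta)$-SIM-CDP if there is an $(\eps,\delta)$-DP algorithm $M'$ such that polynomial-size circuits distinguish $M(D)$ from $M'(D)$ with negligible advantage, uniformly over $D$.
\end{definition}

The simulator $M'$ need not be efficient. The original definition takes $\delta=0$, and allowing $\delta>0$ only strengthens a separation.

Let $p(x)=e^x/(1+e^x)$. A \emph{block} is a list of $m$ records in $\{0,1\}^k$, viewed as a matrix with $k$ columns. A column is \emph{unanimous} if all its entries are equal. The \emph{$\eps$-noisy bit} of a column with $\tau$ ones equals $1$ with probability $p(\eps(\tau-m/2))$. This bit is $(\eps,0)$-DP, because $\ln p$ and $\ln(1-p)$ are $1$-Lipschitz. For a unanimous column, it differs from the common entry with probability at most $e^{-\eps m/2}$.

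\section{Problem Setting}\label{sec:setting}

We compare two kinds of audits. The first is based on membership inference.

\begin{definition}[Guessing Audit]
A guessing audit draws $S\in\{-1,1\}^c$ uniformly and runs $M$ independently one or more times. Each bit $S_i$ selects between two fixed values of its own record in one run. All other records are fixed.

The guesser sees all outputs and announces a number $R$. It then visits the indices in an order of its choice. At index $i$ it sets $T_i\in\{-1,0,1\}$ and then learns $S_i$. Exactly $R$ of the $T_i$ must be nonzero. With $V=|\{i:T_i=S_i\}|$, the audit reports
\[
\eps'_\beta(V,R)=\sup\{\eps\ge0:\Pr[\Bin(R,p(\eps))\ge V]\le\beta\},
\]
where $\sup\emptyset=0$. The audit is \emph{efficient} if $c$, the number of runs and the circuit size of the guesser are polynomial in $n$.
\end{definition}

Classic auditing and ORA are special cases. So is the adaptive ORA of \cite{KSL}, if the guesser commits to its number of guesses before it receives feedback.

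\begin{proposition}[Guessing Sees Only IND-CDP]\label{prop:guess}
If $M$ is $\eps$-IND-CDP, then every efficient guessing audit reports more than $\eps$ with probability at most $\beta+\negl(n)$.
\end{proposition}

The second kind runs the algorithm once and may apply any test.

\begin{definition}[One-Run Audit]
A one-run audit is a distribution over pairs $(D,\mathcal T)$ of a dataset and a circuit. It reports $\mathcal T(M(D))$. It is \emph{efficient} if $\mathcal T$ has polynomial size. It is \emph{valid with error $\beta$} if for every $\eps'\ge 0$ and every $(\eps',n^{-2})$-DP algorithm $M'$,
\[
\Pr[\mathcal T(M'(D))>\eps']\le\beta .
\]
\end{definition}

As in \cite{KSL}, both kinds of audits may be tailored to the algorithm, and we do not charge for preparing them. Section~\ref{sec:uniform} considers the other convention.

The validity of our audits rests on one lemma. Let $\pi$ be a distribution on $\{0,\dots,m\}$ with $\pi(0)=\pi(m)$ and all masses at least $\pi_{\min}>0$. To draw a \emph{$\pi$-block}, draw $\tau_1,\dots,\tau_k$ independently from $\pi$, and put a $1$ in column $u$ of record $i$ exactly when $i\le\tau_u$. Given a guess of one bit per column, its \emph{score} is the number of unanimous columns guessed correctly minus the number of unanimous columns guessed incorrectly.

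\begin{lemma}[Fingerprinting, after \cite{BS,BUV}]\label{lem:fp}
An $(E,\delta)$-DP algorithm that is given a $\pi$-block attains a score of at least $k/4$ with probability at most
\[
m\left(\exp\left(E-\frac{k\pi_{\min}^2}{8m^2}\right)+\delta\right).
\]
\end{lemma}

\section{The Gap Between Guessing and Auditing}\label{sec:gap}

\begin{theorem}[One Run Can Beat All Guessing]\label{thm:main}
Fix $\eps>0$ and a function $1\le E(n)\le n^{o(1)}$. There are an algorithm $M$, with records and outputs of at most $n$ bits, and an efficient one-run audit such that:
\begin{enumerate}
\item $M$ is $\eps$-IND-CDP;
\item the audit is valid with error $o(1)$;
\item on $M$, the audit reports $E(n)$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:guess}, efficient classic auditing of $M$ stays at $\eps$ for any polynomial number of runs. This is consistent with the tightness of classic auditing, whose optimal guesser is inefficient here.

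\begin{corollary}[IND-CDP Does Not Imply SIM-CDP]\label{cor:sim}
For every $\eps>0$ and $1\le E(n)\le n^{o(1)}$, some $\eps$-IND-CDP algorithm $M$ is not $(E(n),n^{-2})$-SIM-CDP. Moreover, for every $(E(n),n^{-2})$-DP algorithm $M'$, there is a dataset $D$ on which a polynomial-size circuit distinguishes $M(D)$ from $M'(D)$ with advantage $1-o(1)$.
\end{corollary}

The corollary cannot hold for every polynomial $E$. Replacing an $n$-bit output by a uniform string with probability $2^{-n}$ makes any algorithm $(2n,0)$-DP.

The construction combines three ideas.

\textbf{(1) Certify a short list.} The output encodes short lists of candidates for parts of the data. The auditor checks that the truth is on the lists. A DP algorithm cannot produce such lists. The proof of this fact decodes them, but the auditor never needs to.

\textbf{(2) Hide the boundary.} Each list is a Hamming ball around the truth, so changing one record affects only its boundary. Checking whether a candidate is on a list requires a key for that candidate. The attacker holds only polynomially many keys, and they are fixed before the run. It therefore misses the boundary if every boundary candidate is unpredictable.

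\textbf{(3) Hide the targets among decoys.} To make the boundary unpredictable, the ball varies only in a few random \emph{target} positions of a long word. The other positions are effectively released, and they must cost little privacy. We arrange the blocks as lines in a plane. A random line coincides with one of them and meets each of the others at most once. So all $k$ columns of a target block are used, but at most one column of any other block.

\section{The Algorithm and Its Audit}\label{sec:construction}

Throughout, $n$ is sufficiently large. Let $d=d(n)\le\log\log n$ be an integer that tends to infinity, and set
\[
k=2^{8\lfloor \log_2 n/(32d)\rfloor},\qquad t=d^2,\qquad r=\lfloor t/32\rfloor,\qquad B=\sum_{i\le r}\binom ti,\qquad m=\left\lceil \frac{2\ln k}{\eps}\right\rceil .
\]
Then $n^{1/(4d)}/256\le k\le n^{1/(4d)}$. Since $E(n)\le n^{o(1)}$, we can let $d$ grow slowly enough that $E(n)\le k^{1/4}$.

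Let $\F$ be the field with $k$ elements, and let $\Xi$ be its subfield with $k^{1/8}$ elements. Put $\ell=t|\Xi|$ and $N=|\Xi|^r$. We use the following facts:
\begin{equation}\label{eq:par}
k=(\log n)^{\omega(1)},\qquad t,m,B\le k^{o(1)},\qquad k^{2d}\le\sqrt n,\qquad N=n^{\omega(1)},\qquad 2B\le2^{t/4}.
\end{equation}
The fourth holds because $\log N=\Theta(d\log n)$. The fifth holds because the binary entropy of $1/32$ is less than $0.21$.

\subsection{Layout}

A \emph{slot} is a pair $\sigma=(i,j)\in[d]^2$. The dataset contains one block of $m$ records, with columns indexed by $\F$, for every tuple
\[
(i,j,y_{-j},\xi,\eta)\in[d]^2\times\F^{d-1}\times\Xi\times\F .
\]
We call $(i,j)$ the slot of the block and $\xi$ its \emph{slope}. The block represents the line $z_i=\xi y_j+\eta$. The blocks hold $k^{d+1/8+o(1)}\le\sqrt n$ records in total, and the remaining records are ignored.

A \emph{point} is a pair $(y,z)\in\F^d\times\F^d$. A \emph{position} is a triple $(i,j,\xi)\in[d]^2\times\Xi$. A \emph{word} assigns a bit to each of the $\ell$ positions. At position $(i,j,\xi)$, the point $(y,z)$ \emph{reads}
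\[
\text{column $y_j$ of the block }(i,j,y_{-j},\xi,\;z_i-\xi y_j).
\]

For $A\in\Xi^{d\times d}$ and $a\in\F^d$, write $z_y=Ay+a$. The points $(y,z_y)$ are \emph{active}, and the $t$ positions $(\sigma,A_\sigma)$ are the \emph{target positions}. For a word $W$ and a set $I$ of slots, $W^I$ denotes $W$ with the target positions of the slots in $I$ flipped.

\begin{lemma}[Incidences]\label{lem:inc}
Fix $(A,a)$ and a block with slot $\sigma$ and slope $\xi$. The block is read only at position $(\sigma,\xi)$. If $\xi\ne A_\sigma$, exactly one active point reads it. If $\xi=A_\sigma$, then either no active point reads it, or each of its $k$ columns is read by exactly one active point.
\end{lemma}

In the last case we call it a \emph{target block}. There are $tk^{d-1}$ target blocks.

\subsection{The Algorithm}

Identify the words with distinct elements of a field $\mathbb K$ of size $2^{3\ell}$. A \emph{cell} is a triple $(y,z,W)$ of a point and a word. Algorithm~\ref{alg:main} uses a fixed table $K$ that assigns a \emph{key} in $\mathbb K$ to every cell. Its output has $k^{d+1/8+o(1)}\le n$ bits.

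\begin{algorithm}[h]
\caption{The algorithm $M$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw an independent $\eps$-noisy bit for every column of every block. Call these bits $X$.
\STATE Draw $A\in\Xi^{d\times d}$ and $a\in\F^d$ uniformly.
\FOR{$y\in\F^d$}
\STATE Let $W_y$ be the word formed by the noisy bits of the columns that $(y,z_y)$ reads.
\STATE Let $\mathcal S_y=\{W_y^I:|I|\le r\}$.
\STATE Draw a uniform polynomial $Q_y$ over $\mathbb K$ of degree less than $B$, subject to $Q_y(W)=K(y,z_y,W)$ for all $W\in\mathcal S_y$.
\ENDFOR
\STATE \textbf{Return:} $A$, $a$ and $(Q_y)_{y\in\F^d}$.
\end{algorithmic}
\end{algorithm}

For a slot $\sigma$, the \emph{trimmed} algorithm $M^\sigma$ is the same, except that it uses the smaller lists
\[
\{W_y^I:|I\setminus\{\sigma\}|\le r-1\}.
\]
It \emph{drops} the cells $(y,z_y,W_y^I)$ with $|I|=r$ and $\sigma\notin I$.

\begin{lemma}[Trimming Protects One Slot]\label{lem:trim}
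If $D\simeq D'$ differ in a block with slot $\sigma$, then $M^\sigma$ satisfies \eqref{eq:dp} on this pair with $\delta=0$, for every test and every table $K$.
\end{lemma}

\begin{lemma}[A Good Table Exists]\label{lem:table}
There is a table $K$ with the following properties.
\begin{enumerate}
\item For every point $(y,z)$ and every polynomial $Q$ of degree less than $B$, at most $2B$ words $W$ satisfy $Q(W)=K(y,z,W)$.
\item For every dataset $D$ and slot $\sigma$, circuits of size $N^{1/16}$ distinguish $M(D)$ from $M^\sigma(D)$ with advantage at most $\nu:=n^2N^{-1/2}+N^{-1/8}$.
\end{enumerate}
\end{lemma}

We fix such a table. Each slot now has a simulator that protects its records. The audit will show that no simulator protects all the slots together.

\subsection{The Audit}

Let $\gamma=k^{-1/4}$. Let $\pi$ put mass $(1-\gamma)/2$ on each of $0$ and $m$, and spread the remaining mass evenly, so that $\pi_{\min}\ge\gamma/m$. The auditor draws all blocks as independent $\pi$-blocks.

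A point is \emph{clean} if all the columns it reads are unanimous. Their common entries then form its \emph{true word} $W^*(y,z)$. The test contains the true word and its key for every clean point. There are at most $\sqrt n$ points, so the test has polynomial size.

Given an output, say that $y$ \emph{passes} if $(y,z_y)$ is clean and
\[
Q_y(W^*(y,z_y))=K(y,z_y,W^*(y,z_y)).
\]
The audit reports $E(n)$ if the output is well formed and at least $9/10$ of all $y\in\F^d$ pass. Otherwise it reports $0$.

\begin{lemma}[Power]\label{lem:power}
On $M$, the audit reports $E(n)$ with probability $1-o(1)$.
\end{lemma}

\begin{lemma}[Validity]\label{lem:valid}
On an $(E(n),n^{-2})$-DP algorithm, the audit reports $E(n)$ with probability $o(1)$, uniformly over all such algorithms.
\end{lemma}

The auditor's advantage over the guesser comes from a count of dimensions. A point has $2d$ coordinates, so the auditor needs at most $k^{2d}$ keys. A boundary cell reveals $\Theta(d^2)$ entries of $A$, so a guesser would need $k^{\Theta(d^2)}$ keys.

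\section{Polynomial-Time Algorithms and Auditors}\label{sec:poly}

In a group of prime order $q$ with generator $g$, we write $[x]=g^x$, entrywise for vectors and matrices. The DDH problem is to distinguish $([x],[\rho],[x\rho])$ from three uniform group elements. Polynomial-time algorithms sample their distributions up to negligible error, which does not affect any of our statements.

\subsection{Removing the Table}

Public-key encryption can play the role of the table. The public keys must be short, so we need exponential hardness.

\begin{assumption}[Exponential DDH with Encodings]\label{ass:exp}
There are a constant $\alpha>0$ and groups $G_\lambda$ of prime order $2^{\lambda\pm O(1)}$, with polynomial-time operations and membership tests, such that:
\begin{enumerate}
\item for large $\lambda$, circuits of size $2^{\alpha\lambda}$ have DDH advantage at most $2^{-\alpha\lambda}$;
\item some map $\iota:\{0,1\}^\lambda\to G_\lambda$ can be computed in polynomial time, and its fibers can be listed in polynomial time.
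\end{enumerate}
\end{assumption}

Elliptic curves are the standard candidates. See \cite{Zhandry} for exponential DDH and \cite{SW} for encodings.

\begin{theorem}[A Polynomial-Time Algorithm]\label{thm:exp}
Under Assumption~\ref{ass:exp}, Theorem~\ref{thm:main} and Corollary~\ref{cor:sim} hold with an algorithm that runs in polynomial time, given the integer $d(n)$.
\end{theorem}

\subsection{Efficient Preparation}\label{sec:uniform}

The audits above need advice that is hard to compute. We now require every auditor to prepare its datasets and its test efficiently from the code of the algorithm. The code contains a list $\Gamma$ of uniformly random group elements, and no secrets.

\begin{theorem}[Fully Efficient Auditing]\label{thm:ddh}
Assume that polynomial-size circuits have negligible DDH advantage in some sequence of prime-order groups with polynomial-time operations. Fix $\eps>0$ and $C\ge1$. There are a polynomial-time algorithm $M_\Gamma$ and a one-run audit, prepared and executed in polynomial time given $\Gamma$, such that:
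\begin{enumerate}
\item for all but a negligible fraction of $\Gamma$, the audit is valid with error $o(1)$, and it reports $n^C$ on $M_\Gamma$ with probability $1-o(1)$;
\item every efficient guessing audit that is computed from $\Gamma$ by a polynomial-size circuit reports more than $\eps$ on $M_\Gamma$ with probability at most $\beta+\negl(n)$, over $\Gamma$ and the audit.
\end{enumerate}
\end{theorem}

Here the algorithm answers a few noisy column queries by oblivious transfer. The auditor writes its queries into the dataset in a form that hides them perfectly. An efficient attacker can open only a few answers, and these are private. But an algorithm that passes the audit must have encoded correct answers to most of the possible queries, which Lemma~\ref{lem:fp} forbids for a DP algorithm.

\section{Conclusions}

For efficient auditors, membership inference is not a complete method. An algorithm can withstand every efficient attack on every neighboring pair and still be refuted in one run. Classic auditing is therefore not an upper limit on what one-run auditing can achieve, and the two standard definitions of computational DP can differ by more than any given subpolynomial factor.

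Our algorithms are built for the separation, and we make no claim that DP-SGD behaves like them. It remains open whether audits that do not guess can outperform efficient membership inference on natural learning algorithms. We also do not know whether Theorem~\ref{thm:main} holds unconditionally with $E(n)=n^c$ for some fixed $c>0$, or whether polynomial hardness suffices for Theorem~\ref{thm:exp}.

\appendix

\section{Problem Setting}

\subsection{Guessing Audits}

We adapt the validity argument of \cite{SNJ} so that it uses only efficient tests.

\begin{proof}[Proof of Proposition~\ref{prop:guess}]
Write $p=p(\eps)$. Let $\theta(R)$ be the least integer $v$ with $\Pr[\Bin(R,p)\ge v]\le\beta$. Binomial tails increase with the success probability, so a report above $\eps$ implies $V\ge\theta(R)$.

When the guesser has made $r'$ guesses, of which $v$ are correct, define the potential
\[
\psi=\Pr[v+\Bin(R-r',p)\ge\theta(R)],
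\]
where the probability is over the binomial alone. Initially $\psi\le\beta$, and at the end $\psi=\one[V\ge\theta(R)]$. Visiting index $i$ changes $\psi$ by $\Delta_i(\one[T_i=S_i]-p)$. Here $\Delta_i=0$ if $T_i=0$, and otherwise
\[
\Delta_i=\Pr[v+\Bin(R-r'-1,p)=\theta(R)-1]\in[0,1],
\]
with $v$ and $r'$ taken just before the visit.

Fix $S_{-i}$ and the outputs of the runs that do not involve bit $i$. These are independent of $S_i$. The guesser learns $S_i$ only after it sets $T_i$. Thus a polynomial-size circuit computes $T_i$, $v$, $r'$ and $R$ from the remaining output. The last three are at most $c$, so a table lookup then decides the event $\{T_i=b,\ \Delta_i>x\}$ for any fixed $b\in\{-1,1\}$ and $x\in[0,1]$.

Apply \eqref{eq:dp} to this event, comparing $S_i=b$ with $S_i=-b$. Integrating over $x$, and averaging over $b$ and the fixed values, gives
\[
\Ex\big[\Delta_i\one[T_i=S_i]\big]\le e^\eps\,\Ex\big[\Delta_i\one[T_i=-S_i]\big]+\delta
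\]
for a negligible $\delta$ that does not depend on $i$. Since $p=e^\eps(1-p)$, the expected change at index $i$ is
\[
(1-p)\,\Ex\big[\Delta_i\one[T_i=S_i]\big]-p\,\Ex\big[\Delta_i\one[T_i=-S_i]\big]\le\delta .
\]
Summing over $i$ gives $\Pr[V\ge\theta(R)]\le\beta+c\delta$.
\end{proof}

\subsection{Fingerprinting}

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
Encode the guesses as $v\in\{-1,1\}^k$, with $+1$ standing for the bit $1$. Let
\[
\Lambda_i=\frac1k\sum_{u}\frac{v_u\one[\tau_u=i]}{\pi(i)} .
\]
The score equals $k\pi(m)(\Lambda_m-\Lambda_0)$, and $\pi(m)\le1/2$. So a score of at least $k/4$ implies $\Lambda_i-\Lambda_{i-1}\ge1/(2m)$ for some $i\in[m]$.

Fix $i$. Suppose first that $v$ is computed from the block with record $i$ replaced by zeros. The other records determine each $\tau_u$, except that they do not distinguish $i-1$ from $i$. Conditioned on these records and on $v$, the variables
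\[
v_u\left(\frac{\one[\tau_u=i]}{\pi(i)}-\frac{\one[\tau_u=i-1]}{\pi(i-1)}\right)
\]
are independent, have mean zero, and have absolute value at most $1/\pi_{\min}$. By Hoeffding's inequality, their average is at least $1/(2m)$ with probability at most $\exp(-k\pi_{\min}^2/(8m^2))$.

For each fixed $\tau$, the true block is a neighbor of the modified block. So DP bounds the probability of the same event on the true block by $\exp(E-k\pi_{\min}^2/(8m^2))+\delta$. A union bound over $i$ completes the proof.
\end{proof}

\section{The Algorithm and Its Audit}

\subsection{Privacy}

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
By definition, the block $(i,j,y_{-j},\xi,\eta)$ can be read only at position $(i,j,\xi)$, and only by points with the given $y_{-j}$. An active point with this $y_{-j}$ reads its column $y_j$ exactly when
\[
(A_{ij}-\xi)\,y_j=\eta-a_i-\sum_{j'\ne j}A_{ij'}y_{j'} .
\]
If $\xi\ne A_{ij}$, this equation has one solution $y_j$. Otherwise it has either none or $k$.
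\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $\xi$ be the slope of the block in which $D$ and $D'$ differ. Condition on $(A,a)$ and on the noisy bits of all other blocks. These have the same distribution under both datasets.

If $\xi\ne A_\sigma$, then by Lemma~\ref{lem:inc} the output depends on the block through a single noisy bit, which is $(\eps,0)$-DP.

If $\xi=A_\sigma$, then the block affects each $W_y$ only at the target position of $\sigma$. Flipping this position of $W_y$ leaves the trimmed list unchanged as a set. So the output distribution does not depend on the block.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Draw $K$ uniformly. We show that each property fails with probability $o(1)$.

\emph{Property 1.} There are at most $\sqrt n$ points, $2^{3\ell B}$ polynomials, and $2^{2\ell B}$ sets of $2B$ words. A fixed polynomial matches $K$ on a fixed set with probability $2^{-6\ell B}$. The failure probability is at most $\sqrt n\,2^{-\ell B}$, which is $o(1)$ by \eqref{eq:par}.

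\emph{Property 2.} Fix $D$, $\sigma$ and a circuit $C$, and let
\[
\Delta(K)=\Pr[C(M(D))=1]-\Pr[C(M^\sigma(D))=1].
\]
The cells that $M(D)$ uses are determined by $(X,A,a)$, whose distribution does not depend on $K$. A run uses $k^dB\le n$ cells, and $M^\sigma$ uses a subset of them. Let $w(e)$ be the probability that $M(D)$ uses the cell $e$, so that $\sum_e w(e)\le n$. Call $e$ \emph{frequent} if $w(e)\ge N^{-1/2}$, and \emph{rare} otherwise. There are at most $nN^{1/2}$ frequent cells.

We first show that dropped cells are almost always rare. Fix $y$ and a set $I$ of $r$ slots. Since $a$ is uniform, $A$ is independent of $(X,z_y)$. Given $(X,z_y)$, the word $W_y$ is fixed, and $W_y^I$ determines the $r$ entries of $A$ indexed by $I$. Hence $(y,z_y,W_y^I)$ equals any given cell with probability at most $|\Xi|^{-r}=1/N$. There are at most $n$ pairs $(y,I)$, so
\[
\Pr[\text{some dropped cell is frequent}]\le n\cdot nN^{1/2}/N=n^2N^{-1/2}.
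\]

Now condition on arbitrary keys for the frequent cells. Fix a value of $(X,A,a)$ for which all dropped cells are rare. The cells used in a run are distinct, so the keys of the dropped cells are uniform and independent of each other and of all other keys. Polynomials of degree less than $B$ are in bijection with their values on the $B$ words of $\mathcal S_y$. Prescribing an independent uniform value at a word is therefore the same as prescribing no value. So, averaged over the rare keys, $M$ and $M^\sigma$ have the same output distribution for this $(X,A,a)$. It follows that
\[
|\Ex\,\Delta(K)|\le n^2N^{-1/2}.
\]

Changing the key of a cell $e$ changes $\Delta$ by at most $2w(e)$, and
\[
\sum_{e\text{ rare}}(2w(e))^2\le4nN^{-1/2}.
\]
McDiarmid's inequality \cite{McD} states that a function of independent variables with bounded differences $c_e$ deviates from its mean by at least $x$ with probability at most $2\exp(-2x^2/\sum_e c_e^2)$. Taking $x=N^{-1/8}$ gives
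\[
\Pr_K[|\Delta(K)|>\nu]\le2\exp\left(-\frac{N^{1/4}}{2n}\right).
\]
This holds for every value of the frequent keys, and so it holds without conditioning.

There are at most $2^{n^2}$ datasets, $t$ slots, and $2^{N^{1/8}}$ circuits of size $N^{1/16}$. Since $N=n^{\omega(1)}$, the union bound over all of them is $o(1)$.
\end{proof}

\subsection{Power and Validity}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
The algorithm draws $(A,a)$ independently of the dataset and the noise. Fix $(A,a)$ and $y$. Each of the $\ell$ columns that $(y,z_y)$ reads fails to be unanimous with probability $\gamma$. A unanimous column has a wrong noisy bit with probability at most $e^{-\eps m/2}\le1/k$.

If neither happens for any of these columns, then $W^*(y,z_y)=W_y\in\mathcal S_y$, and $y$ passes. So $y$ fails with probability at most $\ell(\gamma+1/k)\le k^{-1/8+o(1)}$. By Markov's inequality, more than a tenth of all $y$ fail with probability $o(1)$.
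\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
The \emph{pattern} of a word is its restriction to the $t$ target positions. Consider the patterns of the words $W$ with $Q_y(W)=K(y,z_y,W)$. By Lemma~\ref{lem:table}, we have the following property.
\begin{quote}
$(\ast)$ Every well-formed output determines sets $L_y\subseteq\{0,1\}^t$ of size at most $2B$. If $y$ passes, then the pattern of $W^*(y,z_y)$ belongs to $L_y$.
\end{quote}
The rest of the proof uses nothing else about the polynomials.

Order the slots. For each $y$ and $\sigma$, we guess the column that $(y,z_y)$ reads at the target position of $\sigma$, as follows. Keep the patterns in $L_y$ that agree with the data in all earlier slots, where a column is represented by its first entry. Guess the majority value of these patterns in slot $\sigma$. If there is a tie, or no pattern is left, guess $0$.

If $y$ passes, the true pattern is always kept, and each wrong guess removes at least half of the remaining patterns. So there are at most $\log_2(2B)\le t/4$ wrong guesses. All $t$ columns are unanimous, so $y$ contributes at least $t/2$ to the total score. Any other $y$ contributes at least $-t$. If the audit reports $E(n)$, the total score is therefore at least
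\[
k^d\left(\frac9{10}\cdot\frac t2-\frac t{10}\right)=0.35\,tk^d .
\]
By Lemma~\ref{lem:inc}, the guesses cover each column of each of the $tk^{d-1}$ target blocks exactly once. So some target block has a score above $k/4$.

Now fix any block $b$. Define its guess vector to be the one above if the output is well formed and $b$ is a target block, and the zero vector otherwise. This vector depends only on the output and on blocks with earlier slots. Condition on all blocks other than $b$. Then $b$ is still a $\pi$-block, and its guess vector is an $(E(n),n^{-2})$-DP function of it.

Apply Lemma~\ref{lem:fp} with $\pi_{\min}\ge k^{-1/4}/m$, and sum over all blocks. They hold at most $\sqrt n$ records, so the audit reports $E(n)$ with probability at most
\[
\sqrt n\left(\exp\left(k^{1/4}-\frac{\sqrt k}{8m^4}\right)+n^{-2}\right).
\]
This is $o(1)$ by \eqref{eq:par}.
\end{proof}

\subsection{The Gap}

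\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D\simeq D'$. If they differ in an ignored record, their output distributions are equal. Otherwise they differ in a block with some slot $\sigma$. By Lemmas~\ref{lem:trim} and~\ref{lem:table}, every circuit $C$ of size at most $N^{1/16}$ satisfies
\begin{align*}
\Pr[C(M(D))=1]&\le\Pr[C(M^\sigma(D))=1]+\nu\\
&\le e^\eps\Pr[C(M^\sigma(D'))=1]+\nu\\
&\le e^\eps\Pr[C(M(D'))=1]+(1+e^\eps)\nu .
\end{align*}
Since $N=n^{\omega(1)}$, this proves the first claim.

For the second claim, the audit can exceed $\eps'$ only if $\eps'<E(n)$ and it reports $E(n)$. In that case an $(\eps',n^{-2})$-DP algorithm is also $(E(n),n^{-2})$-DP, so Lemma~\ref{lem:valid} applies. The third claim is Lemma~\ref{lem:power}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
By Lemmas~\ref{lem:power} and~\ref{lem:valid}, the difference
\[
\Pr[\mathcal T(M(D))=E(n)]-\Pr[\mathcal T(M'(D))=E(n)]
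\]
has mean $1-o(1)$ over the auditor's choice of $(D,\mathcal T)$. Some pair attains at least the mean.
\end{proof}

\section{Polynomial-Time Algorithms and Auditors}

\subsection{Removing the Table}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
We change only the keys and the polynomials $Q_y$.

\emph{Keys.} Let $\lambda=\log_2N$, which is $\omega(\log n)$ and $O(\log^2n)$. Work in $G_\lambda$, whose order $q$ exceeds $2^t$, and identify $\Xi^r$ with $\{0,1\}^\lambda$. Choose distinct elements $\zeta_\sigma\in\Xi$ for the $t$ slots, and let $V_\sigma=(1,\zeta_\sigma,\dots,\zeta_\sigma^{r-1})$. For a word $W$, define
\[
\phi(W)=\sum_{\sigma,\xi}W_{\sigma,\xi}\,\xi\,V_\sigma\in\Xi^r .
\]
The key $s(W)\in\Z_q$ is defined by $[s(W)]=\iota(\phi(W))$. Since $\Xi$ has characteristic two,
\begin{equation}\label{eq:phi}
\phi(W^I)=\phi(W)+\sum_{\sigma\in I}A_\sigma V_\sigma .
\end{equation}
Any $r$ of the vectors $V_\sigma$ are linearly independent. So for fixed $W$ and $|I|=r$, the right side of \eqref{eq:phi} is an efficiently invertible bijection from $(A_\sigma)_{\sigma\in I}$ to $\Xi^r$.

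\emph{Algorithm.} View the pattern of a word $W$ as an integer $\chi(W)<2^t$. The $B$ words of $\mathcal S_y$ have distinct patterns. Let $Q_y$ be a uniform $2\times2$ matrix polynomial over $\Z_q$ of degree $B$ whose leading coefficient is the identity, subject to
\[
Q_y(\chi(W))\,(s(W),-1)^{\top}=0\qquad\text{for all }W\in\mathcal S_y .
\]
The algorithm outputs the non-leading coefficients in the exponent. It does not need the keys. Each row of $Q_y(\chi(W))$ is $(\rho,\rho s(W))$ for an independent uniform $\rho$, and in the exponent this is $([\rho],\iota(\phi(W))^\rho)$. The coefficients follow from these $B$ values by interpolation in the exponent. The output still has at most $n$ bits.

\emph{Audit.} The auditor stores the keys of the true words and checks the displayed equation in the exponent. Lemma~\ref{lem:power} holds as before. If $y$ passes, then the true pattern is a root of $\det Q_y$. For every well-formed output, this determinant is monic of degree $2B$. So property $(\ast)$ holds, and Lemma~\ref{lem:valid} follows.

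\emph{Privacy.} Given $A$, the distribution of $Q_y$ depends only on the list as a set, so Lemma~\ref{lem:trim} still holds. It remains to show that $M(D)$ and $M^\sigma(D)$ are indistinguishable.

First, for uniform $u\in\{0,1\}^\lambda$ and $\rho,\rho'\in\Z_q$, circuits of size polynomial in $n$ cannot distinguish
\begin{equation}\label{eq:chal}
(u,[\rho],\iota(u)^\rho)\qquad\text{from}\qquad(u,[\rho],[\rho']).
\end{equation}
To see this, let $F=\mathrm{poly}(\lambda)$ bound the sizes of the fibers of $\iota$. Given a DDH challenge $(h,[\rho],e)$, with probability $|\iota^{-1}(h)|/F$ choose a uniform $u\in\iota^{-1}(h)$ and run the distinguisher on $(u,[\rho],e)$. Otherwise output $0$. Each $u$ is chosen with probability $1/(qF)$, so the advantage is multiplied by $2^\lambda/(qF)\ge1/\mathrm{poly}(\lambda)$. The claim follows because $2^{\alpha\lambda}=n^{\omega(1)}$.

Now $M^\sigma$ differs from $M$ only in that $Q_y(\chi(W_y^I))$ is a uniform matrix whenever $|I|=r$ and $\sigma\notin I$. We replace the rows of these matrices one at a time, in at most $2n$ steps.

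Consider a step for the pair $(y,I)$, and take a challenge from \eqref{eq:chal}. Sample $X$, a uniform $z_y$, and the entries of $A$ outside $I$. The first two fix $W_y$. Use \eqref{eq:phi} to choose the remaining entries so that $\phi(W_y^I)=u$, and set $a=z_y-Ay$. Since $u$ is uniform, $(X,A,a)$ has the correct distribution. Use the last two components of the challenge as the row in question, sample all other rows as the hybrid prescribes, and interpolate. The two cases of the challenge give the two adjacent hybrids. Hence the total advantage is negligible, uniformly over $D$ and $\sigma$.

The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sim} now apply, with this bound in place of $\nu$.
\end{proof}

\subsection{Efficient Preparation}

\begin{proof}[Proof of Theorem~\ref{thm:ddh}]
In this proof, $k=\lceil n^{C+5}\rceil$ and $J=\lceil\sqrt n\rceil$. Let $G$ be the group for security parameter $n$. Its order $q$ is superpolynomial, since DDH is hard. The list $\Gamma$ consists of $[H]$ and $[h_1],\dots,[h_k]$, for uniform $H\in\Z_q^{2\times2}$ and $h_u\in\Z_q^2$. The matrix $H$ is invertible except with probability at most $2/q$.

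\emph{Algorithm.} A record consists of a \emph{tag} in $(G^2)^J$ and $k$ bits. The bits of all the records form one block, with $m=n$. Let $f$ be the largest multiplicity of a tag.

If $f\le n/2$, then $M_\Gamma$ outputs $\bot$. Otherwise it continues with probability $p(\frac\eps2(f-\frac{3n}4))$, and outputs $\bot$ with the remaining probability. If it continues, let $([v_1],\dots,[v_J])$ be the majority tag. For every $j\in[J]$ and $u\in[k]$, it draws a fresh $\frac{\eps}{2J}$-noisy bit $X_{j,u}$ of column $u$ and a fresh uniform $\rho\in\Z_q^2$. It outputs
\[
\big([\rho^\top H],\ [\rho^\top(v_j-h_u)+X_{j,u}]\big).
\]
To \emph{open} a pair $([x],[e])$ with a vector $w\in\Z_q^2$, return $1$ if $[e-xw]=[1]$. Return $0$ otherwise, and also if the pair is missing or malformed. If $Hw=v_j-h_u$, then opening the pair $(j,u)$ with $w$ returns $X_{j,u}$.

\emph{Audit.} Let $\pi$ put mass $0.49$ on each of $0$ and $n$ and spread the rest evenly, so that $\pi_{\min}\ge1/(50n)$. The auditor draws a $\pi$-block. For each $j$, it draws uniform $u_j\in[k]$ and $w_j\in\Z_q^2$, and computes $[v_j]=[h_{u_j}+Hw_j]$. Every record receives the resulting tag.

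The auditor opens each pair $(j,u_j)$ with $w_j$. It counts a success if column $u_j$ is unanimous and the opened bit is its common entry. It reports $n^C$ if there are at least $0.9J$ successes, and $0$ otherwise.

\emph{Power.} Here $f=n$, so $M_\Gamma$ continues with probability $1-o(1)$. With probability $1-o(1)$, at least $0.97k$ columns are unanimous. Each noisy bit of such a column is wrong with probability at most $e^{-\eps n/(4J)}=o(1)$. By Hoeffding's inequality, there are at least $0.9J$ successes with probability $1-o(1)$.

\emph{Validity.} Suppose that $H$ is invertible, and consider any $(n^C,n^{-2})$-DP algorithm. The tag is uniform and independent of $(u_1,\dots,u_J)$. So these indices are independent of the dataset and the output.

For each $j$, define a guess vector by opening every pair $(j,u)$ with $H^{-1}(v_j-h_u)$. Given the tag, this vector is a DP function of the block. By Lemma~\ref{lem:fp}, all $J$ scores are below $k/4$, except with probability at most
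\[
Jn\left(\exp\left(n^C-\frac{n^{C+1}}{20000}\right)+n^{-2}\right)=o(1).
\]
A vector with a score below $k/4$ is correct on fewer than $5k/8$ unanimous columns. The auditor's $j$th opened bit is entry $u_j$ of the $j$th vector. So, given the dataset and such an output, the successes are independent and each has probability at most $5/8$. There are at least $0.9J$ of them with probability $e^{-\Omega(J)}$. This proves the first claim.

\emph{Guessing audits.} By DDH, $[H]$ is indistinguishable from $[H']$, where $H'$ has a uniform nonzero first column and its second column is a uniform multiple of the first. A polynomial-size circuit can prepare the guessing audit from $\Gamma$, execute it, and decide whether $V\ge\theta(R)$. Replacing $H$ by $H'$ therefore changes the probability of this event negligibly.

Except with probability at most $k^2/q$, the vectors $h_u$ are distinct modulo the column space of $H'$. Assume that they are. Then for every tag and every $j$, at most one $u$ has $v_j-h_u$ in this column space. For every other $u$, the value $\rho^\top(v_j-h_u)$ is uniform given $\rho^\top H'$, so the pair $(j,u)$ is independent of $X_{j,u}$. Thus, given the tag, the output depends on at most $J$ noisy bits.

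Let $D\simeq D'$. If they have the same strict-majority tag, then the decision to continue costs $\eps/2$, and the $J$ bits cost another $\eps/2$. Otherwise $f\le n/2+1$ for both datasets, and both give $\bot$ except with probability $e^{-\Omega(n)}$. So with $H'$ in place of $H$, the algorithm is $(\eps,e^{-\Omega(n)})$-DP. The proof of Proposition~\ref{prop:guess} then gives $\Pr[V\ge\theta(R)]\le\beta+\negl(n)$, which proves the second claim.
\end{proof}

\end{document}
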